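\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tav}{T_{\rm av}}

\begin{document}

\title{Finite-time consensus with positive diagonals and telephone broadcasting on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which property of a connected undirected graph determines the least number $T$ of stochastic matrices with positive diagonals, consistent with the graph, that achieve exact consensus. We relate $T$ to the telephone broadcast time $b$ and to the poise $p$, the least value of diameter plus maximum degree over all spanning trees. Average consensus can be achieved in $6p\le 18b$ steps. Conversely, $b\le 8T(1+\log n/\log(T+1))$ on a graph with $n$ nodes. This determines $T$ within a factor $O(\log n)$ on every connected undirected graph, and within a constant factor on trees, on graphs of bounded degree, and on graphs with $p\ge n^\alpha$ for a fixed $\alpha>0$.
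\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{gents} that repeatedly average their values with those of their neighbors can agree exactly after finitely many steps, provided that the weights are well chosen. If an agent may discard its own value, the time needed is essentially the diameter of the network. It suffices to gather the average at a central node and to copy it outwards, which takes twice the radius \cite{LG,HJOV}. The diameter itself is not always attainable \cite{HJOV}.

Most models of consensus, however, require every agent to keep a positive weight on its own value, and this rules out copying. Hendrickx, Shi and Johansson \cite{HSJ} proved that exact averaging remains possible under this requirement on every connected undirected graph with $n$ nodes, in $n(n-1)/2$ steps. They point out that existence also follows from an algorithm of Ko and Gao \cite{KG}. Faster schemes are known when the topology can be chosen freely, see e.g. \cite{SLJJ,Tak}. For a prescribed graph, these works leave the optimal time anywhere between the diameter and $n(n-1)/2$, and we know of no published estimate that is accurate graph by graph.

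In this paper, we ask what the positive diagonal costs on a given graph. The answer is that it acts, up to a logarithmic factor, as a limit on bandwidth. Although every agent may use all its neighbors at every step, the optimal time is close to the time needed to spread a rumor when each agent can call only \emph{one} neighbor per step. This is the classical telephone broadcasting problem \cite{HHL,Ravi,EK}. For example, exact consensus takes $\Theta(\sqrt n)$ steps on the wheel, where two steps suffice if zero diagonal entries are allowed.

Let us make the problem precise. Throughout, $\G=(V,E)$ is a connected undirected graph with $n\ge2$ nodes, diameter $D$ and radius $R$. A matrix $A\in\mathbb{R}^{n\times n}$ is \emph{admissible} if it is nonnegative, $A\one=\one$, all $A_{ii}$ are positive, and $A_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. A \emph{step} is the multiplication of the state $x\in\mathbb{R}^n$ by an admissible matrix.

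\begin{defn}
The \emph{consensus time} $T=T(\G)$ is the least $t$ for which some product $A_t\cdots A_1$ of admissible matrices has rank one. The \emph{average consensus time} $\Tav$ is the least $t$ for which some such product equals $\frac1n\one\one^\top$.
\end{defn}

\begin{defn}
In a \emph{round} of the telephone model, each informed node may inform one neighbor. The \emph{broadcast time} $b$ is the least number of rounds within which all nodes can be informed, whichever single node is informed at the start. The \emph{poise} $p$ \cite{Ravi} is the minimum, over the spanning trees of $\G$, of the diameter plus the maximum degree.
\end{defn}

The calls of a broadcast form a spanning tree whose depth and maximum degree are at most $b$, so that $p\le3b$. Together with this observation, our two theorems give
\begin{equation}\label{eq:chain}
T\le \Tav\le 6p\le 18b\le 144\,T\Big(1+\frac{\log n}{\log(T+1)}\Big).
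\end{equation}

Section \ref{sec:upper} proves the bound $\Tav\le6p$ by an explicit construction. Section \ref{sec:lower} derives a rank obstruction, uses it to prove the last inequality in \eqref{eq:chain}, and gives the cases in which the bounds match. Section \ref{sec:ccl} lists some remaining questions.

\section{Upper bound}\label{sec:upper}

The algorithm of \cite{HSJ} adds one node at a time to a set of nodes that already agree, by sending an overshooting wave through this set. We borrow the idea of such waves, but design them for sets of nodes that do not yet agree. This allows us to treat the disagreements between siblings at all levels of a tree in parallel, so that depth and degree are added instead of multiplied.

\begin{thm}\label{thm:upper}
If $\G$ has a rooted spanning tree of depth $h$ in which every node has at most $\Delta$ children, then
\[
\Tav\le 7h+6\Delta-3 .
\]
In particular, $\Tav\le 6p$.
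\end{thm}

We only use the edges of the tree. Let $r$ be its root, $d(v)$ the depth of $v$, $C(v)$ the set of children of $v$, and $S_v$ the set formed by $v$ and its descendants. A node is \emph{internal} if it has children, and is a \emph{leaf} otherwise. The \emph{star} of an internal node $v$ is $\{v\}\cup C(v)$, and $\langle x\rangle_v$ denotes the mean of $x_j$ over $j\in C(v)$. A state $x$ is \emph{harmonic at} $v$ if $x_v=\langle x\rangle_v$, and \emph{harmonic} if this holds at every internal node.

Let $\epsilon=1/(nh(8\Delta)^\Delta)$. Set $\theta_v=1-\epsilon(h-d(v))$ for internal nodes and $\theta_v=1$ for leaves. Then $0<\theta_v<\theta_j\le1$ for $j\in C(v)$, and
\begin{equation}\label{eq:kappa}
\kappa_v:=\frac{1-\theta_v}{\theta_v}\le(8\Delta)^{-\Delta}\qquad(v\in V).
\end{equation}
We associate with each state $x$ the \emph{virtual values} $\mu=\mu(x)$, defined by $\mu_v=x_v$ at the leaves and by
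\begin{equation}\label{eq:mu}
\mu_v=\theta_vx_v+(1-\theta_v)\langle\mu\rangle_v
\end{equation}
at internal nodes. Thus $\mu_v$ is a convex combination of the values in $S_v$, in which $x_v$ has weight $\theta_v$. If $x$ is harmonic at all internal nodes of $S_v$, then $\mu=x$ on $S_v$.

An internal node is \emph{settled} for $x$ if all its children have the same virtual value. A harmonic state for which all internal nodes are settled is constant. We will reach such a state by alternating two procedures. The first one makes the state harmonic, in a time that does not depend on the degrees.

\begin{lem}\label{lem:sweep}
There is a product $\Phi$ of $2h-1$ admissible matrices such that, for every $x$, the state $\Phi x$ is harmonic, $\mu_r(\Phi x)=\mu_r(x)$, and every node settled for $x$ is settled for $\Phi x$.
\end{lem}

\begin{proof}
For an internal node $v$, let the \emph{move} $M_v$ be the following simultaneous update of its star:
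\begin{align*}
x_v^+&=\theta_vx_v+(1-\theta_v)\langle x\rangle_v,\\
x_j^+&=x_j+\frac{\theta_v}{\theta_j}(x_v-x_j),\qquad j\in C(v).
\end{align*}
It is admissible because $0<\theta_v<\theta_j\le1$. The \emph{wave} $W_v$ is defined recursively as $M_v$ followed by the waves $W_j$ of the internal children $j$ of $v$. It only involves nodes of $S_v$.

Suppose that $x$ is harmonic at all internal nodes of $S_v\setminus\{v\}$. We claim that
\begin{itemize}
\item[(i)] $W_vx$ is harmonic at all internal nodes of $S_v$;
\item[(ii)] $W_v$ does not change $\mu$ outside $S_v\setminus\{v\}$;
\item[(iii)] settled nodes remain settled.
\end{itemize}
We use induction on $|S_v|$. Initially, $\mu_j=x_j$ for $j\in C(v)$. Since $x_j$ has weight $\theta_j$ in $\mu_j$, the virtual values of the children after $M_v$ are
\begin{equation}\label{eq:children}
\mu_j^+=\theta_vx_v+(1-\theta_v)\mu_j .
\end{equation}
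Taking the mean over $j$ gives
\begin{equation}\label{eq:mean}
\langle\mu^+\rangle_v=\mu_v=x_v^+ ,
\end{equation}
and hence $\mu_v^+=\mu_v$ by \eqref{eq:mu}. So $M_v$ changes virtual values only on $C(v)$, and by \eqref{eq:children} it keeps settled nodes settled.

The move does not change any value strictly below the children of $v$, so the induction hypothesis applies to each wave $W_j$. This proves (ii) and (iii). It also shows that the final state is harmonic at the internal nodes of each $S_j$, and has value $\mu_j^+$ at $j$. The latter holds for leaf children too. The final value at $v$ is $x_v^+$, so \eqref{eq:mean} completes the proof of (i).

Let $\Phi$ consist of the waves $W_v$ of all internal nodes, in order of decreasing depth of $v$. By (i), the hypothesis of the claim holds at the start of each wave. Therefore $\Phi$ has the three required properties.

It remains to run the waves concurrently. We perform the move $M_u$ of the wave $W_v$ at time
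\[
h+d(u)-2d(v)\in\{1,\dots,2h-1\}.
\]
Moves on disjoint stars commute and can share a step. It thus suffices to check that two moves $M_u,M_w$ whose stars meet are performed at distinct times and in their original order. For such moves, either $u=w$ or one node is the parent of the other. If they belong to the same wave, the parent comes first, as required. Otherwise their waves start at different depths, since distinct nodes of equal depth have disjoint subtrees. As $|d(u)-d(w)|\le1$, the move of the wave that starts deeper comes strictly earlier.
\end{proof}

The second procedure works within stars. It relies on the following observation: when the center of a star holds the mean of its children, their deviations from this mean can be combined with coefficients of either sign. Below, $\|\cdot\|$ is the Euclidean norm and $Z=\{\delta\in\mathbb{R}^m:\one^\top\delta=0\}$.

\begin{lem}\label{lem:star}
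Consider a star with $m$ children. Let $f,g\in\mathbb{R}^m$ satisfy $\|f\|\le1$ and $\|g\|\le2$, and let $0<\lambda\le1/(8m)$. There are three steps on the star with the following effect, for all $a\in\mathbb{R}$ and $\delta\in Z$. If the center starts at $a$ and the children at $a\one+\delta$, then the center ends at $a$ and the children at $a\one+\lambda(I+gf^\top)\delta$.
\end{lem}

\begin{proof}
Stochastic matrices preserve constants, so we may take $a=0$. Replacing $f$ by its orthogonal projection on $Z$, we may also assume that $f\in Z$. Let $\gamma=1/(3m)$ and $z=\gamma f^\top\delta$. For $|c|\le3$, the identity
\begin{equation}\label{eq:signed}
cz=\sum_{j}\Big(\frac1m+c\gamma f_j\Big)\delta_j
\end{equation}
expresses $cz$ as a convex combination of the $\delta_j$, with weights that do not depend on $\delta$. Define
\[
\beta_j=\tfrac12\big(1+\lambda+\lambda g_j/\gamma\big),\qquad \alpha_j=\lambda/\beta_j .
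\]
Since $|\lambda g_j/\gamma|\le3/4$ and $\lambda\le1/8$, we have $\lambda<\beta_j<1$ and $0<\alpha_j<1$.

In the first step, the children keep their values. The center moves to $z$, by taking the midpoint of its value $0$ and of \eqref{eq:signed} with $c=2$.

In the second step, the center moves to $-z$, by taking the midpoint of its value $z$ and of \eqref{eq:signed} with $c=-3$. At the same time, child $j$ moves to $y_j=\alpha_j\delta_j+(1-\alpha_j)z$.

In the third step, child $j$ moves to
\begin{align*}
\beta_jy_j+(1-\beta_j)(-z)&=\lambda\delta_j+(2\beta_j-1-\lambda)z\\
&=\lambda(\delta_j+g_jf^\top\delta).
\end{align*}
To bring the center back, take weights $w_j$ proportional to $1/\alpha_j$ and summing to one. As $\delta\in Z$, we have $\sum_jw_jy_j=qz$ with $q=\sum_jw_j(1-\alpha_j)>0$. The center moves to
\[
\frac{q}{1+q}(-z)+\frac1{1+q}\sum_jw_jy_j=0 .
\]
Every self-weight used is positive.
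\end{proof}

We use these steps to reflect each child through its parent. The small reversed deviation of a child then exactly offsets, in its virtual value, the deviation of the nodes below it.

\begin{lem}\label{lem:flip}
For $\sigma\in\{0,1\}$, there is a product $F_\sigma$ of $3\Delta$ admissible matrices such that the following holds for every harmonic $x$. We have $\mu_r(F_\sigma x)=\mu_r(x)$, and the nodes settled for $F_\sigma x$ include those settled for $x$ as well as all internal nodes of depth congruent to $\sigma$ modulo $2$.
\end{lem}

\begin{proof}
Call a node \emph{active} if its depth is congruent to $\sigma$. Let $v$ be an active internal node with $m$ children, and let $\Lambda$ be the set of its children that are leaves. The deviations $\delta_j=x_j-x_v$, $j\in C(v)$, form a vector $\delta\in Z$. Define $L\delta$ by $(L\delta)_j=0$ for $j\in\Lambda$ and $(L\delta)_j=-\delta_j$ otherwise.

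We first factor $L$ on $Z$. Let $Z_0$ be the subspace of the vectors of $Z$ that are constant on $\Lambda$. Choose an orthonormal basis $e_1,\dots,e_{m-1}$ of $Z$, each vector of which lies in $Z_0$ or is orthogonal to $Z_0$. Put $c_i=2$ in the first case and $c_i=1$ in the second. The maps $I-c_ie_ie_i^\top$ preserve $Z$. On $Z$, their product is minus the orthogonal projection on $Z_0$, that is, it replaces the entries in $\Lambda$ by their mean and then changes all signs. We finally apply $I-e_me_m^\top$, where $e_m$ is the normalized indicator vector of $\Lambda$, or zero if $\Lambda$ is empty. The result is $L\delta$. Each of these $m$ factors has the form allowed in Lemma \ref{lem:star}, and is applied to a vector of $Z$.

All internal children $j$ of $v$ have the same $\kappa_j>0$, which we call $\kappa$. If there are none, let $\kappa=(8\Delta)^{-\Delta}$. By \eqref{eq:kappa}, $\lambda=\kappa^{1/m}$ is at most $1/(8m)$. Hence $m$ applications of Lemma \ref{lem:star} turn $\delta$ into $\kappa L\delta$ in $3m$ steps.

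The stars of the active internal nodes are disjoint. We treat them simultaneously, padding with identity steps, and call the result $F_\sigma$. Since $\kappa_j=0$ for leaves, $y=F_\sigma x$ satisfies
\[
y_v=x_v,\qquad y_j=x_v-\kappa_j(x_j-x_v)
\]
for every active node $v$ and every $j\in C(v)$. We claim that, for these nodes,
\begin{equation}\label{eq:flip}
\mu_v(y)=x_v,\qquad \mu_j(y)=x_v .
\end{equation}
We proceed from the leaves upwards. Both identities are clear at leaves. At an active internal node $v$, the first follows from \eqref{eq:mu} and from the second for the children of $v$. If $j\in C(v)$ is internal, its children are active, so $\langle\mu(y)\rangle_j=\langle x\rangle_j=x_j$. As $\theta_j\kappa_j=1-\theta_j$, we obtain
\[
\mu_j(y)=\theta_jx_v-(1-\theta_j)(x_j-x_v)+(1-\theta_j)x_j=x_v .
\]

By \eqref{eq:flip}, every active internal node is settled for $y$. The children of any other node are active and keep their virtual values, so that node remains settled if it was. Finally, $\mu_r(y)=x_r=\mu_r(x)$. This is part of \eqref{eq:flip} if $r$ is active, and otherwise follows from $y_r=x_r$ and $\langle\mu(y)\rangle_r=\langle x\rangle_r=x_r$.
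\end{proof}

We can now prove Theorem \ref{thm:upper}.

\begin{proof}
By Lemmas \ref{lem:sweep} and \ref{lem:flip}, for every $x$ the state $\Phi F_1\Phi F_0\Phi x$ is harmonic and all internal nodes are settled for it. It is therefore constant, and
\begin{equation}\label{eq:protocol}
\Phi F_1\Phi F_0\Phi\,x=\mu_r(x)\one .
\end{equation}

To obtain the average, we precede this product by $h$ steps. Write $\mu_r(x)=\sum_v\pi_vx_v$ and set
\[
s_v=\frac{|S_v|}{n}-\sum_{u\in S_v}\pi_u .
\]
We have $s_r=0$. For $v\ne r$ we have $s_v>0$, because $1-\pi_r=\epsilon h<1/n$. Moreover, $\pi_v+s_v=1/n+\sum_{j\in C(v)}s_j$. Consequently,
\[
(\pi_v+s_v)\,y_v=\frac{x_v}{n}+\sum_{j\in C(v)}s_jy_j
\]
defines $y_v$ as a convex combination of $x_v$ and of the $y_j$, with a positive weight on $x_v$. The leaves have $y_v=x_v$, so $y$ is reached in $h$ steps by updating the depths $h-1,\dots,0$ in turn. Summing the last identity over $v$ gives $\mu_r(y)=\frac1n\sum_vx_v$. Applying \eqref{eq:protocol} to $y$ thus achieves average consensus, after $h+3(2h-1)+6\Delta$ steps in total.

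For the last assertion, take a spanning tree that attains the poise and root it at a center. If its diameter is $\ell$, then $h=\lceil\ell/2\rceil$ and $7h-3\le6\ell$.
\end{proof}

The degree term disappears if the matrices may depend on the initial condition.

\begin{prop}\label{prop:adaptive}
For every $x\in\mathbb{R}^n$ there is a sequence of at most $7R+3$ admissible matrices, depending on $x$, whose product maps $x$ to $\frac1n\one\one^\top x$.
\end{prop}

\begin{proof}
Use a breadth-first tree of depth $R$. In the proof of Lemma \ref{lem:flip}, the vector $\delta$ is now known. If it is nonzero, a single application of Lemma \ref{lem:star} with $f=\delta/\|\delta\|$, $g=(L\delta-\delta)/\|\delta\|$ and $\lambda=\kappa$ turns it into $\kappa L\delta$. Each $F_\sigma$ can thus be replaced by three steps.
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now show that the degree term cannot be avoided when the matrices are fixed in advance. A positive diagonal prevents an isolated region from forgetting its initial values, while a set $X$ of nodes can account for at most $|X|$ dimensions per step. The proof combines two classical devices: the decomposition of a linear computation into a local part and a part of low rank, as in Valiant \cite{Val}, and the bound on independent sets by the rank of a matrix, as in Haemers \cite{Hae}. We write $\G-X$ for the graph obtained by deleting $X$, in which nodes of different components are at infinite distance.

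\begin{prop}\label{prop:rank}
Let $X\subset V$, and let $U\subseteq V\setminus X$ be a set of nodes whose pairwise distances in $\G-X$ exceed $T=T(\G)$. Then
\[
|U|\le1+T|X| .
\]
In particular, $D\le T$.
\end{prop}

\begin{proof}
Let $A_T\cdots A_1$ be a product of admissible matrices of rank one. Let $B_t$ be obtained from $A_t$ by setting the rows indexed by $X$ to zero, and let $B=B_T\cdots B_1$. In the identity
\[
A_T\cdots A_1-B=\sum_{t=1}^TA_T\cdots A_{t+1}(A_t-B_t)B_{t-1}\cdots B_1,
\]
each term of the sum has rank at most $|X|$. Hence $B$ has rank at most $1+T|X|$.

For $i,j\in U$, the entry $B_{ij}$ can be nonzero only if $\G-X$ contains a walk of length at most $T$ from $j$ to $i$, which forces $i=j$. On the other hand, nonnegativity gives $B_{ii}\ge\prod_t[A_t]_{ii}>0$. The submatrix of $B$ indexed by $U$ is therefore diagonal and nonsingular, so $B$ has rank at least $|U|$. The last assertion is the case $X=\emptyset$.
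\end{proof}

This one obstruction is enough to turn fast consensus into fast broadcasting.

\begin{thm}\label{thm:lower}
Every connected undirected graph with $n\ge2$ nodes satisfies
\[
b\le8T\Big(1+\frac{\log n}{\log(T+1)}\Big).
\]
\end{thm}

The proof repeatedly shrinks the set of nodes to be informed, by packing shallow trees and attaching the remaining nodes through a matching. This strategy follows the approximation algorithm of Elkin and Kortsarz \cite{EK}, whose analysis compares with an optimal broadcast schedule. Here no fast schedule is known beforehand, and the matching is supplied by Proposition \ref{prop:rank}.

We use the following simple fact. A rooted tree with depth at most $d$ and at most $k$ leaves can be informed from its root in
\begin{equation}\label{eq:tree}
d+k-1
\end{equation}
rounds. Indeed, let each node call its children in consecutive rounds as soon as it is informed. A node $u$ is then informed at a time equal to its depth plus the number of earlier-called siblings of the nodes on its path from the root. These siblings and $u$ have pairwise disjoint subtrees, so there are at most $k-1$ such siblings.

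\begin{lem}\label{lem:reduce}
For every $r\in V$ and $U\subseteq V$, there is a set $U^*\subseteq V$ with $|U^*|\le|U|/(T+1)$ such that, once $U^*\cup\{r\}$ is informed, $U$ can be informed in $8T$ rounds.
\end{lem}

\begin{proof}
Let $k=T+1$. Call \emph{bush} a rooted subtree of $\G$ with depth at most $2T$, at most $k$ leaves, and at least $k$ nodes of $U$. Take a maximal family of node-disjoint bushes, and let $U^*$ be the set of their roots, so that $|U^*|\le|U|/k$. Let $Y$ consist of $r$ and of all nodes of these bushes. By \eqref{eq:tree}, $Y$ can be informed in $3T$ rounds.

Observe that a rooted subtree of $\G-Y$ with depth at most $2T$ contains at most $T$ nodes of $U$. Otherwise, the paths from its root to $k$ of these nodes would form one more bush.

Let $N$ be a maximal subset of $U\setminus Y$ whose pairwise distances in $\G-Y$ exceed $2T$. For $u\in N$, let $\Gamma(u)$ be the set of nodes $y\in Y$ that are joined to $u$ by a path of length at most $T$ meeting $Y$ only at $y$. This set is not empty, since $D\le T$ and $r\in Y$.

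Consider a nonempty $N_0\subseteq N$, and let $X=\bigcup_{u\in N_0}\Gamma(u)$. A path of length at most $T$ in $\G-X$ that starts at some $u\in N_0$ cannot meet $Y$, for its first node in $Y$ would belong to $\Gamma(u)$. It thus lies in $\G-Y$, and cannot reach another node of $N_0$. Proposition \ref{prop:rank} then gives
\[
|N_0|\le1+T|X|\le k|X| .
\]
By Hall's theorem, applied with $k$ copies of each node of $Y$, we can assign to each $u\in N$ a node $y(u)\in\Gamma(u)$, with no node used more than $k$ times.

Choose for each $u\in N$ a path to $y(u)$ as in the definition of $\Gamma(u)$. These paths are disjoint outside $Y$, because the nodes of $N$ are at distance more than $2T$ from each other in $\G-Y$. They therefore form disjoint trees rooted in $Y$, each with depth at most $T$ and at most $k$ leaves. By \eqref{eq:tree}, $N$ can be informed in $2T$ further rounds.

Finally, by maximality of $N$, every node of $U\setminus Y$ is within distance $2T$ of $N$ in $\G-Y$. A breadth-first search of $\G-Y$ from the set $N$ thus covers $U\setminus Y$ by disjoint trees rooted in $N$, of depth at most $2T$. Prune them until all their leaves are in $U$. By the observation above, each has at most $T$ leaves, so $3T$ further rounds suffice.
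\end{proof}

Theorem \ref{thm:lower} follows by iteration.

\begin{proof}
Let $r$ be the source. Set $U_0=V$ and $U_{i+1}=U_i^*$, as given by Lemma \ref{lem:reduce}. Then $|U_i|\le n/(T+1)^i$, so $U_q$ is empty for $q=1+\lfloor\log n/\log(T+1)\rfloor$. Starting from $r$, we inform $U_{q-1},\dots,U_0$ in turn, using $8T$ rounds for each.
\end{proof}

This establishes \eqref{eq:chain}. In the following cases, the bounds match up to a constant factor.

\begin{cor}\label{cor:match}
Let $\G$ be a connected undirected graph with maximum degree $\Delta$.
\begin{itemize}
\item[(a)] If $\G$ is a tree, then
\[
\max\{D,\Delta-1\}\le T\le\Tav\le6(D+\Delta).
\]
\item[(b)] We always have $D\le T\le\Tav\le7D+6\Delta$. Hence both times are $\Theta(D)$ when $\Delta=O(D)$, and in particular when $\Delta$ is bounded.
\item[(c)] If $p\ge n^\alpha$ with $\alpha>0$, then $T$, $\Tav$, $p$ and $b$ are equal up to factors that depend only on $\alpha$.
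\end{itemize}
\end{cor}

\begin{proof}
For (a), apply Proposition \ref{prop:rank} with $X$ a single node of degree $\Delta$ and $U$ its neighborhood, and note that $p=D+\Delta$. For (b), apply Theorem \ref{thm:upper} to a breadth-first tree. For (c), the inequalities \eqref{eq:chain} give $p\le48T\log_2n$. Hence $T+1\ge\max\{2,n^\alpha/(48\log_2n)\}$, so the ratio $\log n/\log(T+1)$ in \eqref{eq:chain} is bounded in terms of $\alpha$.
\end{proof}

It is not enough for a graph to have one spanning tree of small diameter and another of small degree. The wheel, formed by a hub adjacent to all nodes of a cycle of length $n-1$, contains both a spanning star and a spanning path. Taking for $X$ the hub, Proposition \ref{prop:rank} gives $\lfloor(n-1)/(T+1)\rfloor\le T+1$, and hence $T>\sqrt n-2$. Conversely, cut the cycle into at most $\lceil\sqrt n\rceil$ arcs of at most $\lceil\sqrt n\rceil$ nodes, and join one end of each arc to the hub. Theorem \ref{thm:upper} then gives $\Tav\le13\lceil\sqrt n\rceil$.

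The logarithmic factor in Theorem \ref{thm:lower} cannot be removed. The complete graph has $T=1$ and $b=\lceil\log_2n\rceil$. For an example with large $T$, take the complete $m$-ary tree of depth $h$, with $2\le h\le m$. Corollary \ref{cor:match}(a) gives $T=\Theta(m)$, so that $\log n/\log(T+1)=\Theta(h)$. A broadcast from the root needs $mh$ rounds, because the last child of each node is informed at least $m$ rounds after its parent. Theorem \ref{thm:lower} is thus tight up to a constant factor on both families.

\section{Conclusions and open questions}\label{sec:ccl}

We have determined the optimal time of consensus with positive diagonals within a factor $O(\log n)$ on every connected undirected graph, and within a constant factor in the cases of Corollary \ref{cor:match}. Any excess over the order of the diameter comes from the combination of two requirements: the diagonals are positive, and the same matrices must serve all initial conditions. If the first is dropped, $2R$ steps suffice. If the second is dropped, $7R+3$ steps suffice by Proposition \ref{prop:adaptive}.

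We have not obtained a constant-factor formula for all graphs. The poise is not such a formula, since it is unbounded on complete graphs. A natural candidate is the least positive integer that can take the place of $T$ in Proposition \ref{prop:rank}, for all $X$ and $U$. The proof of Theorem \ref{thm:lower} uses no other property of $T$, so this integer is already within a factor $O(\log n)$ of the consensus time.

Our construction uses self-weights of order $\epsilon$, which is exponentially small in $\Delta$. We do not know whether $O(p)$ steps still suffice when all self-weights must be at least $n^{-c}$ for a fixed $c$. Finally, one may ask for a counterpart of \eqref{eq:chain} on directed graphs, where the even cycles shown to be necessary in \cite{HSJ} should play a role.

\end{document}
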